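\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PL}{\mathcal{P}}
\newcommand{\SC}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Optimal Number of Communications in Hybrid Distributed Optimization with an Uncertain Timer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hybrid framework of Hendrickson, Hustig-Schultz, Hale, and Sanfelice, agents sample a gradient at each communication event and then hold their velocities for an unpredictable time in $[\tau_{\min},\tau_{\max}]$. We determine, up to absolute constants, how many events the best algorithm of this kind needs. Let $r=\tau_{\max}/\tau_{\min}$, let $\kappa$ be the condition number, and let $\epsilon$ be the relative accuracy. Under the Polyak-{\L}ojasiewicz condition the answer is $r\kappa\ln(1/\epsilon)$ for deterministic algorithms and $\sqrt r\,\kappa\ln(1/\epsilon)$ for randomized ones. Under strong convexity it is $r\sqrt\kappa\ln(1/\epsilon)$ and $\sqrt{r\kappa}\ln(1/\epsilon)$, respectively. Thus acceleration survives arbitrary timing, the costs of timing and conditioning multiply, and randomization reduces the cost of timing to its square root. One distributed hybrid algorithm attains all four bounds for any number of agents. The lower bounds hold even for centralized algorithms that measure derivatives of every order. We also obtain matching bounds for polynomial holds.
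\end{abstract}

\section{Introduction}

\subsection{Motivation}
Many multi-agent systems move in continuous time and receive information only at isolated instants. Hendrickson, Hustig-Schultz, Hale, and Sanfelice~\cite{source,conf} modeled optimization in this setting as a hybrid system. Each agent owns one block of the decision variable. When a timer expires, the agents exchange their blocks and evaluate the gradient at the current state. They then move at constant velocity until the timer expires again. The timer may be reset to any value in $[\tau_{\min},\tau_{\max}]$. In~\cite{source} this scheme is proved to be exponentially stable under the Polyak-{\L}ojasiewicz (PL) condition, and the roles of $\tau_{\min}$ and $\tau_{\max}$ are explored in simulation.

This model differs from that of numerical optimization in a basic way. The agents choose a direction, and \emph{the timer chooses the stepsize afterwards}. A step that is too long cannot be discarded, because the state has moved, and the way back is subject to the same timer. The same situation arises when a physical state is steered to a minimizer through a zero-order hold with aperiodic updates.

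The framework is meant for systems in which communication is scarce, so we ask how few communications suffice. A well-tuned held gradient needs on the order of $r\kappa\ln(1/\epsilon)$ of them. It is not clear that momentum can reduce the factor $\kappa$, since accelerated methods evaluate gradients at carefully placed points. Nor is it clear that the factor $r$ is needed: for quadratic objectives, $O((r+\sqrt\kappa)\ln(1/\epsilon))$ events suffice (Remark~\ref{rem:quad}).

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, states that the optimal number of events is, up to absolute constants, $\ln(1/\epsilon)$ times the entry of the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & deterministic & randomized\\ \hline
PL, possibly nonconvex & $r\kappa$ & $\sqrt r\,\kappa$\\
strongly convex & $r\sqrt\kappa$ & $\sqrt{r\kappa}$
\end{tabular}
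\end{center}
The upper bound $r\kappa$ follows from the classical analysis of gradient descent. To our knowledge the other seven bounds are new. In particular:
\begin{itemize}
\item We give a distributed hybrid algorithm that converges at Nesterov's accelerated rate for every behavior of the timer, including between samples.
\item We show that a random scalar gain replaces $r$ by $\sqrt r$ for every timer sequence, with no logarithmic loss and no convexity assumption.
\item We prove matching lower bounds for all sample-and-hold laws. They show that the algorithm of~\cite{source} is optimal among deterministic laws on the PL class, and that randomized laws are polynomially faster than all deterministic ones.
\item We show that holds with trajectories of degree $\ell$ replace $r$ by $r/\ell^2$ throughout the table.
\end{itemize}
The main new tool is a class of hard objectives that we call gated chains. Such an objective reveals each new direction only in a certain region, and entering that region increases a potential that the timer allows to decrease only slowly.

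\subsection{Related Work}
The closest works are~\cite{source,conf}. They analyze one algorithm and give no lower bounds. Aperiodic sampling is surveyed in~\cite{hetel}, and sampled-data feedback optimization is studied in~\cite{belgioioso}. The emphasis there is on conditions for stability.

When query points can be chosen freely, the deterministic complexity is of order $\sqrt\kappa\ln(1/\epsilon)$ under strong convexity~\cite{ny,nesterov} and $\kappa\ln(1/\epsilon)$ under the PL condition~\cite{karimi,yue}. These lower bounds use chains that reveal one direction per query, and they do not involve $r$. We build on such chains, on smoothed maxima~\cite{guzman}, and on random rotations~\cite{ws,carmon}. Our nonconvex example borrows from~\cite{yue} the idea of a quadratic with geometrically scaled bumps. Our Lyapunov function is the usual one for accelerated methods~\cite{wilson}. The continuized method of~\cite{even} also combines flows and jumps, but it uses Poisson event times and lets the state jump.

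The recursion $x^+=x+hv$ with uncertain $h$ is the actuation channel of Ranade and Sahai~\cite{ranade}. They determine how fast a scalar state can be driven to a \emph{known} point when the gains $h$ are i.i.d. Here the target must be discovered while moving.

The square-root gain from randomization originates in random stepsize schedules. Inverse stepsizes drawn from the arcsine law accelerate gradient descent on quadratics~\cite{kalousek}. Altschuler and Parrilo~\cite{ap} extend this to separable convex functions and describe the associated game. We use their equalization idea with the hold time in place of the curvature, and with the classical Riesz equilibrium measures~\cite{landkof} in place of the arcsine law. No separability is needed, because the uncertainty in the hold time is scalar.

\subsection{Organization}
Section~\ref{sec:prob} states the problem and Section~\ref{sec:model} gives the hybrid model of the algorithm. Section~\ref{sec:stab} proves the upper bounds and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:holds} treats timing errors and higher-order holds, and Section~\ref{sec:concl} concludes. Proofs of the lemmas are in the appendix.

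\section{Problem Statement and Algorithm Overview}\label{sec:prob}

\textbf{Notation and Terminology.} We write $|\cdot|$ for the Euclidean norm and for the length of a subset of $\R$. The variable $x\in\R^n$ is split into blocks $x_1,\dots,x_N$, one for each agent, and $\nabla_iL$ is the $i$th block of $\nabla L$. Superscripts index communication events. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

\subsection{Problem Formulation}
The agents minimize $L:\R^n\to\R$ under the assumptions of~\cite{source}.

\begin{assumption}\label{as:smooth}
$L$ is $C^2$ and $\nabla L$ is $K$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:pl}
The set $\X^*$ of minimizers is nonempty, and the gap $\Delta(x):=L(x)-\min L$ satisfies $\frac12|\nabla L(x)|^2\ge\beta\Delta(x)$ for all $x$, where $0<\beta\le K$.
\end{assumption}

Let $\PL$ be the class of such functions, and let $\SC\subset\PL$ consist of those that are $\beta$-strongly convex. Put $\kappa=K/\beta$, $\kappa_\PL=\kappa$, and $\kappa_\SC=\sqrt\kappa$.

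Events occur at times $0=t_0<t_1<\cdots$. The \emph{timer sequence} is
\[
h_j:=\frac{t_{j+1}-t_j}{\tau_{\max}}\in[a,1],\qquad a:=\frac1r=\frac{\tau_{\min}}{\tau_{\max}} .
\]
We write $x^j=x(t_j)$ and assume $r\ge2$. For the upper bounds this is no restriction, since $\tau_{\min}$ can always be decreased.

\begin{definition}\label{def:law}
A \emph{sample-and-hold law} selects a vector $v^j$ at event $j$, and the state then obeys $\dot x=v^j/\tau_{\max}$ until the next event, so that $x^{j+1}=x^j+h_jv^j$. The vector $v^j$ is any measurable function of $t_0,\dots,t_j$, of $x^0,\dots,x^j$, and of the values of $L$ and all its existing derivatives at these points. A \emph{randomized} law may also use a random seed. The law knows $n,K,\beta,\tau_{\min},\tau_{\max}$, and $\epsilon$.
\end{definition}

The algorithm of~\cite{source} is the law $v^j=-\tau_{\max}\nabla L(x^j)$. Definition~\ref{def:law} keeps its two structural features: the objective is sampled at the actual state, and the velocity changes only at events. Both matter. Agents that can query arbitrary points, or stop exactly at a chosen point between events, can run any discrete-time method regardless of the timer.

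\begin{problem}\label{prob}
Let $T_\epsilon:=\min\{j:\Delta(x^j)\le\epsilon\Delta(x^0)\}$. For $\mathcal F\in\{\PL,\SC\}$, determine
\[
J_{\rm det}(\mathcal F):=\sup_n\ \inf_{\text{deterministic}}\ \sup_{L\in\mathcal F,\,x^0,\,(h_j)}T_\epsilon,
\qquad
J_{\rm rand}(\mathcal F):=\sup_n\ \inf_{\text{randomized}}\ \sup_{L\in\mathcal F,\,x^0,\,(h_j)}\E\,T_\epsilon .
\]
\end{problem}

The infima are over laws, and the expectation is over the seed. The timer sequence is arbitrary, but it does not depend on the seed.

\subsection{Mathematical Framework}
The algorithm has two layers. The outer layer stores the last accepted state $\eta$ and an auxiliary vector $z$. It proposes a direction $d$ and has a rate parameter $\theta$:
\begin{equation}\label{eq:dir}
\begin{aligned}
&\text{on }\PL: && d=-\tfrac1K\nabla L(\eta), && \theta=1/\kappa,\\
&\text{on }\SC: && d=\theta(z-\eta)-\tfrac1{2K}\nabla L(\eta), && \theta=1/(2\sqrt\kappa).
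\end{aligned}
\end{equation}
The state moves on the line $x=\eta+sd$. To \emph{accept} $x$ means to perform the update
\begin{equation}\label{eq:accept}
\eta^+=x,\qquad z^+=z+\theta s\bigl(x-z-\tfrac1\beta\nabla L(x)\bigr),\qquad s^+=0 .
\end{equation}
On $\PL$ the vector $z$ is not used. The direction is designed so that every $s\in[0,1]$ gives progress proportional to $s$.

The inner layer chooses the speed along the line. It only has to bring $s$ into a fixed interval, so no accuracy depending on $\kappa$ is required of it. Its randomized version uses the following distributions. Let
\begin{equation}\label{eq:p}
p:=\frac1{2+\ln r},\qquad \bar e:=r^{1/(2p)} .
\end{equation}
For $\alpha\in\{p,-p\}$, let $\nu_\alpha$ be the probability distribution on $(a,1)$ with density proportional to
\begin{equation}\label{eq:nu}
\lambda^\alpha\,\omega_\alpha(\lambda),\qquad \omega_\alpha(\lambda):=\bigl((\lambda-a)(1-\lambda)\bigr)^{-(1+\alpha)/2}.
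\end{equation}
The algorithm samples from $\nu_p$. The timer in the lower bound samples from $\nu_{-p}$.

\section{Hybrid System Model}\label{sec:model}
We use the formalism of~\cite{goebel}. The state is $(x,\eta,z,s,c,\tau)$, where $c$ is a scalar gain and $\tau$ is the timer. On the flow set $\{\tau\in[0,\tau_{\max}]\}$,
\begin{equation}\label{eq:flow}
\dot x=\frac{c\,d}{\tau_{\max}},\qquad \dot s=\frac c{\tau_{\max}},\qquad \dot\tau=-1,
\end{equation}
and $\eta,z,c$ are constant. On the jump set $\{\tau=0\}$ we have $x^+=x$ and $\tau^+\in[\tau_{\min},\tau_{\max}]$. The agents cannot read $\tau$. The other components jump according to one of two rules.

\begin{description}
\item[Rule D (deterministic).] Accept $x$ and set $c^+=1$.
\item[Rule R (randomized).] Accept $x$ if $s\in[\frac12,1]$, and otherwise leave $\eta,z,s$ unchanged. Then set
\[
c^+=\frac{3/4-s^+}{\lambda}.
\]
If $|3-4s^+|>\bar e$, take $\lambda=2$. Otherwise take $\lambda=2$ with probability $\frac12$, and draw $\lambda$ from $\nu_p$ with probability $\frac12$, using fresh randomness.
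\end{description}
Initially $x=\eta=z=x^0$, $s=0$, and $\tau\in[\tau_{\min},\tau_{\max}]$, and $c$ is chosen as it would be after an acceptance.

The algorithm is distributed in the same sense as that of~\cite{source}. Agent $i$ updates only $x_i$ and $z_i$, evaluates only $\nabla_iL$, and broadcasts only $x_i$. Each agent keeps a copy of the scalars $s$ and $c$. Rule R needs a common seed, or one extra scalar in one agent's broadcast.

The right-hand side of~\eqref{eq:flow} is constant between jumps, and jumps are at least $\tau_{\min}$ apart. Hence maximal solutions are complete and non-Zeno. They satisfy $x=\eta+sd$ at all times, and both rules define sample-and-hold laws.

\section{Stability Analysis}\label{sec:stab}

\subsection{Bounds on the Lyapunov Function}
On $\PL$ let $V=\Delta(\eta)$. On $\SC$ let $V=\Delta(\eta)+\frac\beta2|z-x^*|^2$, where $x^*$ is the minimizer. In both cases $V$ changes only at acceptances, and initially $V\le2\Delta(x^0)$.

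\begin{lemma}\label{lem:lyap}
Let $x=\eta+sd$. For all $s\in\R$ we have $\Delta(x)\le(1+2|s|)^2V$. If $s\in[0,1]$ and $x$ is accepted, then $V^+\le(1-\theta s)V$.
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:stab}.\hfill$\square$

\subsection{Exponential Convergence for Every Timer}

\begin{theorem}\label{thm:det}
Let $L\in\PL$ or $L\in\SC$, with $d$ and $\theta$ from~\eqref{eq:dir}. Under Rule D, for every $x^0$, every timer sequence, and every $t\ge0$,
\[
\Delta(x(t))\le49\exp\Bigl(-\frac{\theta t}{\tau_{\max}}\Bigr)\Delta(x^0).
\]
Moreover, $T_\epsilon\le\lceil(r/\theta)\ln(2/\epsilon)\rceil$.
\end{theorem}
\begin{proof}
At event $j+1$ the accepted value of $s$ is $h_j$. By Lemma~\ref{lem:lyap}, after event $j$ we have
$\Delta(x^j)\le V\le2\exp(-\theta t_j/\tau_{\max})\Delta(x^0)$.
Since $t_j/\tau_{\max}\ge j/r$, the bound on $T_\epsilon$ follows. For $t\in[t_j,t_{j+1}]$ we have $\Delta(x(t))\le9V$ and $\theta(t-t_j)/\tau_{\max}\le1$. Finally, $18\exp(1)\le49$.
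\end{proof}

The rate in ordinary time depends on neither $N$ nor $\tau_{\min}$.

\subsection{Acceleration by a Random Gain}
The following lemma describes both sides of the game between the gain and the timer.

\begin{lemma}\label{lem:riesz}
With $p$ from~\eqref{eq:p}, the following hold.
\begin{enumerate}
\item[(a)] If $\lambda\sim\nu_p$ and $h\in[a,1]$, then $\E|1-h/\lambda|^p\le1-p/(2\sqrt r)$.
\item[(b)] If $\lambda\sim\nu_{-p}$ and $y\in\R$, then $\E|1-y/\lambda|^{-p}\le1+14p/\sqrt r$.
\item[(c)] If $\lambda\sim\nu_p$, $h\in[a,1]$, and $t,y\in(0,1]$, then
$\Prb(|1-h/\lambda|\le yt)\le24y^{1/4}\,\Prb(|1-h/\lambda|\le t)$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:stab}.\hfill$\square$

\medskip
A \emph{phase} is the period from one acceptance, or from time $0$, to the next acceptance.

\begin{proposition}\label{prop:phase}
Under Rule R, for every timer sequence and conditionally on the past, a phase lasts at most $400\sqrt r$ events and at most $400\tau_{\max}$ units of time in expectation. For every realization, $2|s|\le r\bar e$ at all times.
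\end{proposition}
\begin{proof}
Put $e=3-4s$, and number the events from the start of the phase. Then $e_0=3$ and $e_{j+1}=e_j(1-h_j/\lambda_j)$. The phase ends at $S=\min\{j:|e_j|\le1\}$. During one hold, $|e|$ grows by at most a factor $r$, and it does not grow if it starts above $\bar e$. Since $r\bar e\ge4$, we get $|e|\le r\bar e$ and $2|s|\le r\bar e$.

We claim that for $j<S$, conditionally on the past,
\begin{equation}\label{eq:drift}
\E|e_{j+1}|^p\le|e_j|^p-\tfrac p4\bigl(r^{-1/2}+h_j\bigr).
\end{equation}
The choice $\lambda=2$ multiplies $|e|^p$ by at most $1-ph_j/2$. If $|e_j|\le\bar e$, then~\eqref{eq:drift} follows by averaging this with Lemma~\ref{lem:riesz}(a) and using $|e_j|^p\ge1$. If $|e_j|>\bar e$, then $|e_j|^p\ge\sqrt r$. Hence $h_j|e_j|^p\ge\max\{h_j,r^{-1/2}\}$, which again gives~\eqref{eq:drift}.

Next we bound how far the last step lands below the level $|e|=1$. For a draw from $\nu_p$, Lemma~\ref{lem:riesz}(c) with $t=1/|e_j|$ gives
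\[
\E\Bigl[\ln\frac1{|e_{j+1}|};\,|e_{j+1}|\le1\Bigr]=\int_0^1\Prb(|e_{j+1}|\le y)\frac{dy}y\le96\,\Prb(|e_{j+1}|\le1).
\]
The same bound holds for $\lambda=2$, since then $|e_{j+1}|>\frac12$.

Define $Y_j=|e_j|^p$ for $j<S$ and $Y_j=1-96p$ for $j\ge S$. Because $|e|^p\ge1-p\ln(1/|e|)$, the last display shows that $\E Y_{j+1}\le\E|e_{j+1}|^p$ for $j<S$. So~\eqref{eq:drift} holds with $Y$ in place of $|e|^p$. Summing over $j$ and using $Y_j\ge1-96p$ and $3^p\le1+2p$, we obtain
\[
\frac p4\,\E\sum_{j<S}\bigl(r^{-1/2}+h_j\bigr)\le3^p-1+96p\le98p .
\]
Both expectation bounds follow.
\end{proof}

\begin{theorem}\label{thm:rand}
Let $L\in\PL$ or $L\in\SC$, with $d$ and $\theta$ from~\eqref{eq:dir}, and let $I=\lceil(2/\theta)\ln(2/\epsilon)\rceil$. Under Rule R, for every $x^0$ and every timer sequence,
\[
\E\,T_\epsilon\le400\sqrt r\,I,\qquad \E\,t_{T_\epsilon}\le400\,\tau_{\max}I .
\]
For every realization and every time $t$ by which $i$ acceptances have occurred,
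\begin{equation}\label{eq:sure}
\Delta(x(t))\le2(1+r\bar e)^2\exp(-\theta i/2)\,\Delta(x^0).
\end{equation}
In particular, $\Delta(x(t))\to0$ almost surely.
\end{theorem}
\begin{proof}
Every accepted $s$ lies in $[\frac12,1]$. By Lemma~\ref{lem:lyap}, after $i$ acceptances $V\le2\exp(-\theta i/2)\Delta(x^0)$. So $T_\epsilon$ occurs no later than the $I$th acceptance. Proposition~\ref{prop:phase} gives the expectation bounds and shows that every phase ends almost surely. Its bound on $s$, together with Lemma~\ref{lem:lyap}, gives~\eqref{eq:sure}.
\end{proof}

Rule R therefore saves a factor $\sqrt r$ in events and loses only a constant in expected ordinary time. Its cost is overshoot. The factor $r\bar e=r^{2+(\ln r)/2}$ in~\eqref{eq:sure} is independent of $L$, $\kappa$, $N$, and $\epsilon$, but it is large. We do not claim that it is optimal.

\section{Lower Bounds on Communication}\label{sec:lower}
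The classical quadratic examples cannot give a product of $r$ and $\sqrt\kappa$.

\begin{remark}\label{rem:quad}
Let $L\in\SC$ be quadratic with Hessian $A$. Then $\nabla L(x^{j+1})-\nabla L(x^j)=h_jAv^j$, so each event yields one exact matrix-vector product, however small $v^j$ is. A law can therefore simulate conjugate gradients while staying near $x^0$. After $O(\sqrt\kappa\ln(1/\epsilon))$ events it knows a point $\hat x$ with $\Delta(\hat x)\le\epsilon\Delta(x^0)/4$. The choice $v^j=\hat x-x^j$ then multiplies $x^j-\hat x$ by $1-h_j\le1-1/r$ at each event. The total is $O((r+\sqrt\kappa)\ln(1/\epsilon))$.
\end{remark}

We prove the lower bounds for a wider class of laws. A \emph{law of degree $\ell$} has the information in Definition~\ref{def:law}. At event $j$ it selects a polynomial curve $\pi_j:\R\to\R^n$ of degree at most $\ell$ with $\pi_j(0)=x^j$, and $x(t)=\pi_j((t-t_j)/\tau_{\max})$ until the next event. Definition~\ref{def:law} is the case $\ell=1$.

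\subsection{What the Timer Can Enforce}

\begin{lemma}\label{lem:timer}
Let $P$ be a real polynomial of degree at most $2\ell$ with $P(0)\ne0$, and let $\Lambda:=\exp(14p/\sqrt r)$.
\begin{enumerate}
\item[(a)] There is $h\in[a,1]$ with $|P(h)|\ge\exp(-16\ell^2/r)\,|P(0)|$.
\item[(b)] If $h=a/\lambda$ with $\lambda\sim\nu_{-p}$, then $h\in[a,1]$ and $\E|P(h)|^{-p/(2\ell)}\le\Lambda\,|P(0)|^{-p/(2\ell)}$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:lower}.\hfill$\square$

\medskip
So the timer can keep any quadratic function of the state from decreasing quickly. We now describe objectives for which each new direction must be paid for by such a decrease.

\subsection{Gated Chains}

\begin{definition}\label{def:chain}
Let $M$ be even. A \emph{gated chain} of length $M$ and accuracy $\epsilon$ consists of numbers $\delta,R>0$, functions $\varphi_1,\dots,\varphi_M\in C^\infty(\R^M)$, polynomials $Q_1,\dots,Q_M$ of degree at most two on $\R^M$, and closed sets $\Gamma_1,\dots,\Gamma_{M-1}\subset\R^M$, called gates. The objects with index $k$ depend only on the coordinates $y_1,\dots,y_k$. For $U\in\R^{n\times M}$ with orthonormal columns $u_1,\dots,u_M$, put
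\[
L_k^U(x):=\tfrac12|x|^2+\varphi_k(U^\top x),\qquad L^U:=L^U_M .
\]
We require the following.
\begin{enumerate}
\item[(G1)] $Q_1(0)=1$, and every $y\in\Gamma_k$ has $|y_k|>\delta$.
\item[(G2)] Let $k<M$ and $|y_i|\le\delta$ for all $i>k$. If $y\notin\Gamma_k$, then $\varphi_M=\varphi_k$ near $y$. If $y\in\Gamma_k$, then $|Q_k(y)|\le\frac45|Q_{k+1}(y)|$.
\item[(G3)] For all $n$ and $U$, if $\Delta(x)\le\epsilon\Delta(0)$ for the objective $L^U$, then $|x|\le R$, $\max_k|Q_k(U^\top x)|\le\exp(M/20)$, and $|u_i^\top x|>\delta$ for some $i>M/2$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:chains}
There are absolute constants $c_0,\kappa_0>0$ with the following property. For $\mathcal F\in\{\PL,\SC\}$, $\kappa\ge\kappa_0$, and $0<\epsilon\le10^{-4}$, there is a gated chain of accuracy $\epsilon$ and length $M\ge c_0\kappa_{\mathcal F}\ln(1/\epsilon)$ such that a fixed positive multiple of every $L^U$ belongs to $\mathcal F$.
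\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:lower}.\hfill$\square$

\begin{proposition}\label{prop:lower}
Consider a gated chain of length $M$ and accuracy $\epsilon<1$. Let $x^0=0$ and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] For every deterministic law of degree $\ell$ there are $U$ and a timer sequence for which $T_\epsilon\ge rM/(320\ell^2)$ on $L^U$.
\item[(b)] For every randomized law of degree $\ell$ there are $U$ and a timer sequence for which $\E\,T_\epsilon\ge\sqrt r\,M/(1120\ell)$ on $L^U$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $T=T_\epsilon$. We compare the true run on $L^U$ with an \emph{ideal run} that has the same seed and timer sequence. (If necessary, extend the law arbitrarily to all inputs.) The ideal run carries a stage $k_j$, with $k_0=1$. We set $k_j=k_{j-1}+1$ if $k_{j-1}<M$ and $U^\top x^j\in\Gamma_{k_{j-1}}$, and $k_j=k_{j-1}$ otherwise. At $x^j$ the law receives the value and derivatives of $L^U_{k_j}$.

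Call step $j\ge1$ of the ideal run \emph{clean} if $|u_i^\top x^j|\le\delta$ for all $i>k_{j-1}$. At a clean step, $L^U=L^U_{k_j}$ near $x^j$. Indeed, this is trivial if $k_j=M$. If $k_j<M$, then $U^\top x^j\notin\Gamma_{k_j}$, by definition when the stage did not change and by (G1) when it did, and (G2) applies. The same holds at $x^0=0$. Consequently, if steps $1,\dots,j$ are clean, the two runs have the same states up to and including $x^{j+1}$.

Along the ideal run define
\[
W_j:=(4/5)^{k_j-1}\,\bigl|Q_{k_j}(U^\top x^j)\bigr|,\qquad W_0=1 .
\]
If step $j+1$ is clean, then (G2) gives
\begin{equation}\label{eq:W}
W_{j+1}\ge|P_j(h_j)|,\qquad P_j(h):=(4/5)^{k_j-1}Q_{k_j}\bigl(U^\top\pi_j(h)\bigr).
\end{equation}
Here $P_j$ has degree at most $2\ell$ and $|P_j(0)|=W_j$. If $T<\infty$ and steps $1,\dots,T$ are clean, then (G3) forces $k_{T-1}>M/2$. Hence
\begin{equation}\label{eq:WT}
W_T\le(4/5)^{M/2}\exp(M/20)\le\exp(-M/20).
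\end{equation}

(a) Fix an integer $H\ge rM/(320\ell^2)$ and let $n\ge H+M$. We build $U$ and the timer sequence during the first $H$ steps of the ideal run. When stage $k$ is entered, choose $u_k$ orthogonal to the earlier columns and to all states so far, including the current one. Choose $h_j$ by applying Lemma~\ref{lem:timer}(a) to $P_j$, which involves only columns already chosen. After step $H$, choose the remaining columns orthogonal to $x^1,\dots,x^H$, and continue the timer arbitrarily. All $H$ steps are clean, so $W_j\ge\exp(-16\ell^2j/r)$ for $j\le H$. Either $T>H$, or~\eqref{eq:WT} gives $16\ell^2T/r\ge M/20$.

(b) Draw $U$ uniformly at random, and draw the $h_j$ independently from the distribution in Lemma~\ref{lem:timer}(b). Expectations now include $U$, the timer, and the seed. We bound $\E\Lambda^{-T}$, with $\Lambda^{-\infty}=0$. Fix $\rho>R$ and an integer $H$. The following four events cover $\{T<\infty\}$.

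\emph{Event 1: steps $1,\dots,T$ are clean.} Condition on $U$ and the seed. Let $Z_j=\Lambda^{-j}W_j^{-p/(2\ell)}$ if steps $1,\dots,j$ are clean, and $Z_j=0$ otherwise. By~\eqref{eq:W} and Lemma~\ref{lem:timer}(b), $Z$ is a nonnegative supermartingale with $Z_0=1$. By optional stopping and~\eqref{eq:WT}, this event contributes at most $\exp(-pM/(40\ell))$.

\emph{Event 2: $|x^j|>\rho$ for some $j\le T$ in the true run.} Apply Lemma~\ref{lem:timer}(b) to $|\pi_j(h)|^2$. From the first such index on, $\Lambda^{-j}|x^j|^{-p/\ell}$ is a nonnegative supermartingale, and it starts below $\rho^{-p/\ell}$. Since $|x^T|\le R$, this event contributes at most $(R/\rho)^{p/\ell}$.

\emph{Event 3: $T>H$.} This contributes at most $\Lambda^{-H}$.

\emph{Event 4: none of the above.} The two runs have the same state at the first unclean step. So the ideal run has an unclean step $j\le H$ with $|x^j|\le\rho$. Condition on the seed and the timer. The event $\{k_{j-1}=k\}$, and the ideal state $x^j$ on this event, are determined by $u_1,\dots,u_k$. Given these columns, each $u_i$ with $i>k$ is uniform on the unit sphere of their orthogonal complement. Thus $(u_i^\top x^j)^2$ has conditional mean at most $|x^j|^2/(n-M)$. By Markov's inequality and a union bound, Event 4 has probability at most $HM\rho^2/(\delta^2(n-M))$.

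Choose $\rho$ and $H$ large, and then $n$ large, so that the four contributions sum to at most $\exp(-pM/(80\ell))$. These choices do not depend on the law. Jensen's inequality gives
\[
\E\,T\ge\frac{pM}{80\ell\ln\Lambda}=\frac{\sqrt r\,M}{1120\ell}.
\]
By Fubini's theorem, some fixed $U$ and timer sequence satisfy this bound with the expectation over the seed alone.
\end{proof}

\subsection{Optimality}
We can now solve Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
For all $r\ge2$, $\kappa\ge1$, and $0<\epsilon\le10^{-4}$,
\begin{align*}
J_{\rm det}(\PL)&\asymp r\kappa\ln\tfrac1\epsilon, & J_{\rm rand}(\PL)&\asymp\sqrt r\,\kappa\ln\tfrac1\epsilon,\\
J_{\rm det}(\SC)&\asymp r\sqrt\kappa\ln\tfrac1\epsilon, & J_{\rm rand}(\SC)&\asymp\sqrt{r\kappa}\ln\tfrac1\epsilon .
\end{align*}
The upper bounds are attained by the hybrid system of Section~\ref{sec:model}, in every dimension and for every partition among agents.
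\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:det} and~\ref{thm:rand}. We prove the lower bounds for laws of any degree $\ell$, in the form
\begin{equation}\label{eq:lowerell}
T_\epsilon\ge c_1\frac r{\ell^2}\kappa_{\mathcal F}\ln\frac1\epsilon\quad\text{(deterministic)},\qquad
\E\,T_\epsilon\ge c_1\frac{\sqrt r}{\ell}\kappa_{\mathcal F}\ln\frac1\epsilon\quad\text{(randomized)}
\end{equation}
in the worst case, with $c_1>0$ absolute. Multiplying the objective by a known constant changes neither the information available nor the definition of $T_\epsilon$. So for $\kappa\ge\kappa_0$, the bounds follow from Lemma~\ref{lem:chains} and Proposition~\ref{prop:lower}.

For $\kappa<\kappa_0$, take $L(x)=\frac K2|x|^2$ and $x^0\ne0$, and apply Lemma~\ref{lem:timer} to $L(\pi_j(h))$. Part (a) gives a timer sequence with $T_\epsilon\ge r\ln(1/\epsilon)/(16\ell^2)$. With the timer of part (b), $\Lambda^{-j}L(x^j)^{-p/(2\ell)}$ is a supermartingale, so $\E\Lambda^{-T_\epsilon}\le\epsilon^{p/(2\ell)}$. Jensen's inequality and Fubini's theorem give a timer sequence with $\E\,T_\epsilon\ge\sqrt r\ln(1/\epsilon)/(28\ell)$. Since $\kappa_{\mathcal F}$ is bounded in this case,~\eqref{eq:lowerell} follows.
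\end{proof}

With $\tau_{\max}=1/(2K)$, the algorithm of~\cite{source} is Rule D on $\PL$ with gain $\frac12$ in place of $1$. By Lemma~\ref{lem:lyap} it needs $O(r\kappa\ln(1/\epsilon))$ events. It is therefore optimal, up to a constant, among deterministic laws on $\PL$.

\section{Timing Errors and Higher-Order Holds}\label{sec:holds}
The timing errors studied in~\cite{source} are a constant skew in the timer and shifts of its reset bounds. They only change the interval that contains the hold times. Theorems~\ref{thm:det} and~\ref{thm:rand} apply with any interval $[\tau_{\min},\tau_{\max}]$ that contains the perturbed one. Convergence remains exact, and $\X^*$ need not be compact.

A richer hold reduces the cost of the timer by an amount that we can also determine.

\begin{theorem}\label{thm:holds}
Let $\ell\ge1$ and $r\ge2\ell^2$. For laws of degree $\ell$, the four estimates of Theorem~\ref{thm:main} hold with $r$ replaced by $r/\ell^2$, with constants independent of $\ell$.
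\end{theorem}
\begin{proof}
The lower bounds are~\eqref{eq:lowerell}. For the upper bounds we use the Fej\'er kernel. For $h=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, let
\[
f(h):=1-\Bigl(\frac{\sin((\ell+1)\vartheta)}{(\ell+1)\sin\vartheta}\Bigr)^2=\frac2{(\ell+1)^2}\sum_{i,k=0}^{\ell}\sin^2\bigl((i-k)\vartheta\bigr).
\]
This is a polynomial of degree $\ell$ in $h$, with $f(0)=0$ and $0\le f\le1$ on $[0,1]$. If $(\ell+1)\vartheta\le\pi/2$, the second expression gives $f(h)\ge\frac4{3\pi^2}((\ell+1)^2-1)\vartheta^2\ge\ell^2h/8$. Otherwise $(\ell+1)\sin\vartheta\ge\sqrt2$, and the first gives $f(h)\ge\frac12$. Hence $f$ maps $[1/r,1]$ into $[1/r',1]$, where $r'=8r/\ell^2$.

Run the algorithm of Section~\ref{sec:model} with parameter $r'$, replacing the flow by $s(t)=s(t_j)+c\,f((t-t_j)/\tau_{\max})$ and $x=\eta+sd$. This is a law of degree $\ell$. Its samples are those of the original algorithm under the timer sequence $f(h_j)$, so the bounds on $T_\epsilon$ in Theorems~\ref{thm:det} and~\ref{thm:rand} apply with $r'$.
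\end{proof}

\section{Conclusion}\label{sec:concl}
We determined the number of communication events needed for sample-and-hold optimization with an uncertain timer, for PL and strongly convex objectives. The timer multiplies the classical complexity by $\tau_{\max}/\tau_{\min}$ for deterministic laws, and by the square root of this ratio for randomized laws. The constants were not optimized, and the lower bounds require high dimension. The smallest overshoot compatible with the randomized rate remains open.

\appendix
\section{Appendix}

\subsection{Section~\ref{sec:stab} Proofs}\label{app:stab}

\noindent\textbf{Proof of Lemma~\ref{lem:lyap}.}
Smoothness gives $|\nabla L|^2\le2K\Delta$, so $\sqrt\Delta$ is $\sqrt{K/2}$-Lipschitz. On $\SC$ we also have $|z-\eta|\le|z-x^*|+|\eta-x^*|\le2\sqrt{V/\beta}$. Hence $|d|\le2\sqrt{V/K}$ in both cases, and the first claim follows.

Let $s\in[0,1]$ and $g=\nabla L(\eta)$. On $\PL$, the descent lemma and Assumption~\ref{as:pl} give
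\[
\Delta(x)\le\Delta(\eta)-\frac s{2K}|g|^2\le(1-s/\kappa)\Delta(\eta).
\]

On $\SC$, put $g'=\nabla L(x)$ and $\sigma=\theta s\le\frac12$. The relation $x=\eta+sd$ reads
\[
(1-\sigma)(x-\eta)=\sigma(z-x)-\frac s{2K}g .
\]
Smooth convexity~\cite[Theorem 2.1.5]{nesterov} and strong convexity give
\[
\Delta(x)-\Delta(\eta)\le\langle g',x-\eta\rangle-\frac{|g'-g|^2}{2K},\qquad
\Delta(x)\le\langle g',x-x^*\rangle-\frac\beta2|x-x^*|^2 .
\]
Add these with weights $1-\sigma$ and $\sigma$. Using $1-\sigma\ge s/2$ and $2\langle g,g'\rangle+|g'-g|^2\ge|g'|^2$, we get
\begin{equation}\label{eq:A1}
\Delta(x)-(1-\sigma)\Delta(\eta)\le\sigma\langle g',z-x^*\rangle-\frac{\sigma\beta}2|x-x^*|^2-\frac s{4K}|g'|^2 .
\end{equation}
Expanding $z^+=(1-\sigma)z+\sigma x-\sigma g'/\beta$ gives
\begin{align}
\frac\beta2|z^+-x^*|^2={}&(1-\sigma)\frac\beta2|z-x^*|^2+\frac{\sigma\beta}2|x-x^*|^2-\sigma\langle g',z-x^*\rangle\notag\\
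&+\sigma^2\langle g',z-x\rangle-\frac{\beta\sigma(1-\sigma)}2|z-x|^2+\frac{\sigma^2}{2\beta}|g'|^2 .\label{eq:A2}
\end{align}
Maximizing over $z-x$ bounds the second line by
\[
\frac{\sigma^2|g'|^2}{2\beta(1-\sigma)}\le\frac{\sigma^2}\beta|g'|^2=\frac{s^2}{4K}|g'|^2\le\frac s{4K}|g'|^2 .
\]
Adding~\eqref{eq:A1} and~\eqref{eq:A2} yields $V^+\le(1-\sigma)V$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:riesz}.}
For $\alpha\in(-1,1)$ let
\[
I_\alpha(y):=\int_a^1|\lambda-y|^\alpha\omega_\alpha(\lambda)\,d\lambda,\qquad A_\alpha:=\int_a^1\omega_\alpha(\lambda)\,d\lambda .
\]
If $\lambda\sim\nu_\alpha$, then $\E|1-y/\lambda|^\alpha=I_\alpha(y)/I_\alpha(0)$.

We use the following form of Euler's beta integral, obtained by a M\"obius substitution. Let $y_1,y_2,y_3$ be distinct reals, with $y_3$ not between $y_1$ and $y_2$. Let $b_1,b_2>-1$ and $b_1+b_2+b_3=-2$. Then the integral of $\prod_i|\lambda-y_i|^{b_i}$ between $y_1$ and $y_2$ equals
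\begin{equation}\label{eq:beta}
\mathrm B(b_1+1,b_2+1)\,|y_2-y_3|^{-1-b_1}|y_1-y_3|^{-1-b_2}|y_1-y_2|^{-1-b_3}.
\end{equation}

We first recall why $I_\alpha$ is constant on $[a,1]$. For $\alpha\in(0,1)$ and $y\in(a,1)$,
\[
I_\alpha'(y)=\alpha\int_a^y(y-\lambda)^{\alpha-1}\omega_\alpha\,d\lambda-\alpha\int_y^1(\lambda-y)^{\alpha-1}\omega_\alpha\,d\lambda .
\]
The two integrals are equal by~\eqref{eq:beta}. So $I_\alpha(y)=I_\alpha(a)=I_\alpha(1)$, by continuity. All three quantities are analytic in $\alpha\in(-1,1)$, so the identity holds on that whole range.

Differentiating $I_\alpha$ at $y<a$ and using~\eqref{eq:beta} once more gives
\begin{equation}\label{eq:I0}
I_\alpha(0)-I_\alpha(a)=\alpha A_\alpha\int_0^a\bigl((a-y)(1-y)\bigr)^{(\alpha-1)/2}dy .
\end{equation}
Note that $p\le\frac12$, $a\le\frac12$, and $a^{-p/2}\le\exp(1/2)$.

(a) Since $\lambda\le1$, we have $I_p(0)\le A_p$. By~\eqref{eq:I0},
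\[
1-\frac{I_p(a)}{I_p(0)}\ge p\int_0^a(a-y)^{(p-1)/2}dy=\frac{2p}{1+p}a^{(1+p)/2}\ge\frac p{2\sqrt r}.
\]

(b) The function $I_{-p}$ decreases as $y$ moves away from $[a,1]$, so $I_{-p}(y)\le I_{-p}(a)$ for all real $y$. Also $I_{-p}(0)\ge A_{-p}$. By~\eqref{eq:I0},
\[
\frac{I_{-p}(a)}{I_{-p}(0)}-1\le2p\int_0^a(a-y)^{-(1+p)/2}dy=\frac{4p}{1-p}a^{(1-p)/2}\le\frac{14p}{\sqrt r}.
\]

(c) We may assume $y\le1/16$, since otherwise $24y^{1/4}\ge1$. Let
\[
G_y=\{\lambda\in[a,1]:|\lambda-h|\le yt\lambda\},\qquad J=[a,1]\cap[h-th/2,\,h+th/2].
\]
Then $J\subset G_1$, and $|J|\ge th/4$ because $1-a\ge\frac12$. Every $\lambda\in G_y$ satisfies $|\lambda-h|\le2yth$. So $G_y\subset J$ and $|G_y|\le16y|J|$.

Put $b=(1+p)/2\le\frac34$. For the weight $(\lambda-a)^{-b}$, a subset of $J$ of relative length at most $v\le1$ carries at most a fraction $v^{1-b}\le v^{1/4}$ of the mass of $J$. Indeed, the leftmost subinterval is the worst case, and for it the bound follows from $(c+vu)^{-b}\le v^{-b}(c+u)^{-b}$ for $c\ge0$, $u>0$. The same holds for $(1-\lambda)^{-b}$, and hence for the sum of the two weights. The ratio of this sum to $\omega_p$ is $(\lambda-a)^b+(1-\lambda)^b\in[\frac12,2]$. The factor $\lambda^p$ varies by at most a factor $3$ on $J$. Therefore
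\[
\nu_p(G_y)\le12(16y)^{1/4}\nu_p(J)\le24y^{1/4}\nu_p(G_1).\tag*{$\square$}
\]

\subsection{Section~\ref{sec:lower} Proofs}\label{app:lower}

\noindent\textbf{Proof of Lemma~\ref{lem:timer}.}
(a) A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded at $\pm\cosh u$ by $\cosh(ku)$; this is Chebyshev's inequality~\cite{rivlin}. Moreover, $\cosh(ku)\le\exp(k^2u^2/2)\le\exp(k^2(\cosh u-1))$. The increasing affine map from $[a,1]$ to $[-1,1]$ sends $0$ to $-1-2/(r-1)$, and $2/(r-1)\le4/r$. Taking $k=2\ell$ gives $|P(0)|\le\exp(16\ell^2/r)\max_{[a,1]}|P|$.

(b) Write $P(h)=P(0)\prod_{i=1}^{2\ell}(1-\zeta_ih)$ with $\zeta_i\in\mathbb C$, possibly zero. We have $|1-\zeta_ih|\ge|1-a\operatorname{Re}(\zeta_i)/\lambda|$. So $\E|1-\zeta_ih|^{-p}\le\Lambda$ by Lemma~\ref{lem:riesz}(b). H\"older's inequality with $2\ell$ equal exponents completes the proof.\hfill$\square$

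\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:chains}.}
Both constructions use a real parameter $m\ge1000$, which will satisfy $m\asymp\kappa_{\mathcal F}$. This fixes $\kappa_0$. Let $q=\sqrt{1-1/m}$, so that $\sum_{i\ge k}q^{2i}=mq^{2k}$ and $q\ge\exp(-1/m)$. Let $M$ be the largest even integer with $\exp(-2M/m)\ge40\epsilon$. Since $\epsilon\le10^{-4}$,
\begin{equation}\label{eq:M}
M\ge\tfrac m4\ln\tfrac1\epsilon\ge2m,\qquad q^{2M}\ge40\epsilon .
\end{equation}
For $y\in\R^M$ we use the scaled coordinates $w_k=y_k/q^k$, together with the constant $w_0=1$.

In both constructions we will have $|Q_k|\le4\max_{0\le i\le M}w_i^2$, and $\Delta(x)\le\Delta(0)$ will imply $|x|\le R:=16\sqrt m$. For such $x$,
\[
|Q_k(U^\top x)|\le1024\,m\,q^{-2M}\le512M\exp(M/500)\le\exp(M/20),
\]
because $M\ge2m\ge2000$. This gives the first two parts of (G3).

\medskip
\noindent\emph{The PL chain.}
Fix an even $C^\infty$ function $\chi:\R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $(-\frac12,\frac12)$. Let $b(w)=(1+w)\chi(w)$, so that $0\le b\le\frac32$. Define
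\[
\varphi_k(y)=\sum_{i\le k}q^{2i}\Bigl[\tfrac12-w_i+\bigl(1-\chi(w_{i-1}-1)\bigr)b(w_i)\Bigr]+\tfrac32\sum_{k<i\le M}q^{2i},
\]
and
\[
\Gamma_k=\{|w_k-1|\le\tfrac12\},\qquad Q_k=(w_k-1)^2,\qquad\delta=q^M/8 .
\]

Property (G1) is immediate. For (G2), the hypothesis gives $|w_i|\le\frac18$ for $i>k$. If $y\notin\Gamma_k$, then near $y$ we have $\chi(w_{i-1}-1)=0$ and $b(w_i)=1+w_i$ for all $i>k$. Each corresponding bracket in $\varphi_M$ equals $\frac32$, so $\varphi_M=\varphi_k$. If $y\in\Gamma_k$, then $Q_k\le\frac14\le\frac45(\frac78)^2\le\frac45Q_{k+1}$.

With $y=U^\top x$ and $x_\perp=x-Uy$, the objective is
\begin{equation}\label{eq:PLobj}
L^U(x)=\tfrac12|x_\perp|^2+\sum_{k=1}^Mq^{2k}\Bigl[\tfrac12(w_k-1)^2+\bigl(1-\chi(w_{k-1}-1)\bigr)b(w_k)\Bigr].
\end{equation}
It is at least $\frac12|x-x^*|^2$, where $x^*=\sum_kq^ku_k$, and it vanishes at $x^*$. Thus $\Delta=L^U$. We have $\Delta(0)\le\frac32m$ and $|x^*|\le\sqrt m$, so $\Delta(x)\le\Delta(0)$ implies $|x|\le R$. If $|y_i|\le\delta$ for all $i>M/2$, then, using $q^M\le\exp(-1)$ and~\eqref{eq:M},
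\[
\Delta(x)\ge\tfrac12\bigl(\tfrac78\bigr)^2mq^{M+2}(1-q^M)\ge\tfrac15mq^M>\epsilon\Delta(0).
\]
This proves (G3).

The $k$th term of the sum in~\eqref{eq:PLobj} depends only on $(y_{k-1},y_k)$, and its Hessian in these variables is bounded by an absolute constant. Each variable occurs in at most two terms. So $\nabla L^U$ is $K_0$-Lipschitz for an absolute constant $K_0$.

It remains to prove the PL inequality. We have
\[
q^{-k}\frac{\partial L^U}{\partial y_k}=(w_k-1)+\bigl(1-\chi(w_{k-1}-1)\bigr)b'(w_k)-q^2\chi'(w_k-1)\,b(w_{k+1}),
\]
where the last term is absent for $k=M$. That term, with its minus sign, is zero or has the sign of $w_k-1$. Call $k$ \emph{stalled} if $|w_{k-1}-1|>\frac14$ and $|w_k|<\frac12$. If $k$ is not stalled, the middle term vanishes, and the $k$th bracket in~\eqref{eq:PLobj} equals $\frac12(w_k-1)^2$. Hence
\[
|\nabla L^U(x)|^2\ge\Sigma:=|x_\perp|^2+\sum_{k\text{ not stalled}}q^{2k}(w_k-1)^2 .
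\]
If no index is stalled, then $\Delta=\Sigma/2$. Otherwise let $i$ be the first stalled index. Then $i\ge2$, because $w_0=1$. The index $i-1$ is not stalled, so $\Sigma\ge q^{2(i-1)}/16$. Each stalled bracket is at most $3$, so the stalled terms sum to at most $3mq^{2i}\le48m\Sigma$. In all cases $\Delta\le49m|\nabla L^U|^2$, which is the PL inequality with constant $1/(98m)$. Taking $m=\kappa/(98K_0)$ gives $(K/K_0)L^U\in\PL$.

\medskip
\noindent\emph{The strongly convex chain.}
Put
\[
\gamma=4m,\qquad\mu=\frac1{400\gamma^2},\qquad\delta'=\frac1{1000\gamma},\qquad\delta=\delta'q^M .
\]
Define the convex functions
\[
f_k(y)=\gamma q^{2k}\Bigl(4|w_{k-1}-w_k|+\tfrac12-w_k\Bigr)+\sum_{i=1}^kq^{2i}\bigl(\tfrac12-w_i\bigr),\qquad
F_k(y)=\tfrac12|y|^2+\max_{i\le k}f_i(y),
\]
and the Moreau envelopes $E_k(y)=\min_{\hat y}\{F_k(\hat y)+|y-\hat y|^2/(2\mu)\}$. Completing the square gives $(1+\mu)E_k(y)=\frac12|y|^2+\psi_k(y)$, where
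\[
\psi_k(y)=(1+\mu)\min_{\hat y}\Bigl\{\max_{i\le k}f_i(\hat y)+\frac{1+\mu}{2\mu}\Bigl|\hat y-\frac y{1+\mu}\Bigr|^2\Bigr\}.
\]
So $\psi_k$ is convex, has a $(1/\mu)$-Lipschitz gradient, and depends only on $y_1,\dots,y_k$.

Let $\varphi_k$ be the convolution of $\psi_k$ with an even $C^\infty$ probability density supported in a ball of radius $\varrho\le\delta/2$, chosen below. Then $\varphi_k$ is $C^\infty$, has the same three properties, and satisfies $0\le\varphi_k-\psi_k\le\varrho^2/(2\mu)$. Hence $L^U$ is $1$-strongly convex with a $(1+6400m^2)$-Lipschitz gradient. Taking $m=\sqrt{\kappa-1}/80$ gives $\beta L^U\in\SC$. Finally, let
\[
\Gamma_k=\Bigl\{4|w_{k-1}-w_k|\le5|w_k|-\frac1{2\gamma}\Bigr\},\qquad Q_k=(w_{k-1}-w_k)^2-\tfrac{25}{32}w_k^2 .
\]

\emph{Step 1: inside a gate.} We have $Q_1(0)=1$. On $\Gamma_k$ we have $|w_k|\ge1/(10\gamma)=100\delta'$, which proves (G1). On $\Gamma_k$ also $(w_{k-1}-w_k)^2\le\frac{25}{16}w_k^2$, so $|Q_k|\le\frac{25}{32}w_k^2$. If in addition $|y_{k+1}|\le\delta$, then $|w_{k+1}|\le|w_k|/100$ and $Q_{k+1}\ge0.98\,w_k^2$. Since $\frac{25}{32}\le\frac45\cdot0.98$, the second part of (G2) holds.

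\emph{Step 2: the proximal point.} Let $\hat y$ attain the minimum in $E_k(y)$, and let $\hat w$ denote its scaled coordinates, with $\hat w_0=1$. Then $(1+\mu)\hat y=y-\mu g$, where $g$ is a convex combination of subgradients of $f_1,\dots,f_k$. From the formula for these functions, $|g_i|\le(5\gamma+1)q^i\le6\gamma q^i$, and $g_i=0$ for $i>k$. Therefore
\begin{equation}\label{eq:prox}
|(1+\mu)\hat w_i-w_i|\le6\mu\gamma\quad(0\le i\le k),\qquad|\hat w_i|\le|w_i|\quad(i>k).
\end{equation}

\emph{Step 3: outside a gate.} We claim that $\psi_M(y)=\psi_k(y)$ whenever
\begin{equation}\label{eq:closed}
|w_i|\le2\delta'\ \text{ for all }i>k,\qquad4|w_{k-1}-w_k|>5|w_k|-0.7/\gamma .
\end{equation}
Let $\hat y$ be as in Step 2. Since $F_M\ge F_k$, it suffices to show that $f_j(\hat y)\le f_k(\hat y)$ for all $j>k$. For such $j$ we have $|\hat w_{j-1}-\hat w_j|\le|\hat w_k|+4\delta'$, and
\[
\sum_{k<i\le j}q^{2i}\bigl(\tfrac12-\hat w_i\bigr)\le\sum_{k<i\le j}q^{2i}\le m(q^{2k}-q^{2j}).
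\]
Consequently,
\begin{align*}
f_j(\hat y)-f_k(\hat y)&\le\gamma q^{2k}\bigl(5|\hat w_k|-4|\hat w_{k-1}-\hat w_k|+18\delta'\bigr)-\bigl(\tfrac\gamma2-m\bigr)(q^{2k}-q^{2j})\\
&\le\gamma q^{2k}\bigl(5|\hat w_k|-4|\hat w_{k-1}-\hat w_k|-0.982/\gamma\bigr),
\end{align*}
where we used $\gamma/2-m=m$ and $m(q^{2k}-q^{2j})\ge q^{2k}$. By~\eqref{eq:prox} and~\eqref{eq:closed},
\[
(1+\mu)\bigl(5|\hat w_k|-4|\hat w_{k-1}-\hat w_k|\bigr)<0.7/\gamma+78\mu\gamma=0.895/\gamma .
\]
So $f_j(\hat y)<f_k(\hat y)$, and the claim follows.

Now let $y\notin\Gamma_k$ with $|y_i|\le\delta$ for $i>k$. Every point within distance $\delta$ of $y$ satisfies~\eqref{eq:closed}, because $1/(2\gamma)+13\delta'<0.7/\gamma$. Thus $\psi_M=\psi_k$ on that ball, and $\varphi_M=\varphi_k$ within distance $\delta/2$ of $y$. This completes (G2).

\emph{Step 4: objective values.} We use the identity
\begin{equation}\label{eq:piece}
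\tfrac12|y|^2+f_k(y)=\tfrac12\sum_{i=1}^kq^{2i}(w_i-1)^2+\tfrac12\sum_{i>k}q^{2i}w_i^2+\gamma q^{2k}\Bigl(4|w_{k-1}-w_k|+\tfrac12-w_k\Bigr).
\end{equation}
At $w=(1,\dots,1)$ the right side is at most $(m-\gamma)q^{2k}/2<0$ for every $k$, so $\min F_M\le0$. At $y=0$ it is at most $m/2+9\gamma/2$, so $F_M(0)\le18.5m$. For a lower bound, replace the maximum of the $f_k$ by their average and drop the absolute values. With $c_i=(\gamma+M-i+1)/M\in[0,3]$, this gives
\[
F_M(y)\ge\sum_{i=1}^Mq^{2i}\Bigl[\tfrac12w_i^2+c_i\bigl(\tfrac12-w_i\bigr)\Bigr]\ge-4.5m .
\]
Since $E_M\le F_M$ and the two functions have the same minimum, $E_M(0)-\min E_M\le23m$.

If $|y_M|\le\delta$, then~\eqref{eq:prox} with $k=M$ gives $|\hat w_M|\le\frac14$. By~\eqref{eq:piece},
\[
E_M(y)-\min E_M\ge F_M(\hat y)\ge\gamma q^{2M}/4=mq^{2M}.
\]
The objective $L^U(x)$ differs from $\frac12|x_\perp|^2+(1+\mu)E_M(U^\top x)$ by at most $\varrho^2/(2\mu)$. So for $\varrho$ small enough, independently of $n$ and $U$, we have $\Delta(0)\le24m$, and $\Delta(x)\ge mq^{2M}$ whenever $|u_M^\top x|\le\delta$. By~\eqref{eq:M}, such an $x$ has $\Delta(x)>\epsilon\Delta(0)$. Finally, strong convexity shows that $\Delta(x)\le\Delta(0)$ implies $|x|\le2\sqrt{48m}\le R$. This proves (G3).\hfill$\square$

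\end{document}
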